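# Reoptimizing a Linear Program in Time Polylogarithmic in Its Dimension with a Shifted Barrier Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a warm start can make the total work of solving a linear program nearly independent of the size of the program. Suppose that a standard-form program with $n$ variables and an arbitrary matrix has been solved, and that a strictly complementary optimal solution is known. At most $k$ entries of the matrix, right-hand side and costs are then changed. Assume that the new matrix has full row rank, and that the squared relative changes in the formerly positive primal variables and dual slacks sum to at most $k$. A bound on the scale of the variables that become positive is also assumed known.

After polynomial preprocessing of the old program alone, a randomized algorithm solves the new program in $\tilde O(k^{5/2})$ real arithmetic operations per bit of accuracy. The dimension enters only through logarithms. Any component of the computed solution can be read in $\tilde O(k)$ operations. Given a strict complementarity margin, the algorithm also lists exactly the changes in the optimal partition.

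Under the Orthogonal Vectors hypothesis, no comparable result holds if the relative changes are merely assumed to be small one by one, even when the optimal basis changes by a single exchange.

**Key Words:** linear program, warm start, shifted-barrier function, Newton step, sensitivity analysis, sublinear-time algorithm.

## 1. Introduction

We study the work needed to solve the linear program and its dual

$$\begin{aligned}
\text{LP:}\quad&\text{minimize } c^Tx &&\text{s.t. } Ax=b,\ x\ge 0,\\
\text{LD:}\quad&\text{maximize } b^T\pi &&\text{s.t. } A^T\pi+s=c,\ s\ge0,
\end{aligned}$$

when a nearby program $(\tilde A,\tilde b,\tilde c)$ has already been solved. For this purpose Freund [10], specializing a construction of Gill et al. [11], proposed following the solutions of

$$\text{minimize } c^Tx-\varepsilon\sum_{j=1}^n\ln(x_j+\varepsilon h_j)\quad\text{s.t. } Ax=b,\ x+\varepsilon h>0$$

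as $\varepsilon$ decreases to zero. In his analysis a good guess lowers the initial value of $\varepsilon$. The bounds for each halving of $\varepsilon$ remain $O(\sqrt n)$ iterations and $O(n^3)$ operations per iteration. We ask whether the whole cost can be charged to the size of the change instead.

Let $(\tilde x,\tilde\pi,\tilde s)$ be a strictly complementary optimal solution of the old program. Then $B=\{j:\tilde x_j>0\}$ and $N=\{j:\tilde s_j>0\}$ partition the indices. Fix an integer $k\ge1$ and a scale $R>0$.

**Definition 1.1.** The program $(A,b,c)$ is a *$k$-modification* if it differs from $(\tilde A,\tilde b,\tilde c)$ in at most $k$ entries, $A$ has full row rank, and it has an optimal solution $(x^*,\pi^*,s^*)$ with

$$\sum_{j\in B}\Big(\frac{x_j^*}{\tilde x_j}-1\Big)^2+\sum_{j\in N}\Big(\frac{s_j^*}{\tilde s_j}-1\Big)^2\le k, \tag{1.1}$$

$$\tilde x^Ts^*+\tilde s^Tx^*\le R. \tag{1.2}$$

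A variable that falls to zero contributes $1$ to (1.1), and one that is multiplied by $f$ contributes $(f-1)^2$. A variable that rises from zero appears only in (1.2). All components of the solution may move, and the old solution may be both primal and dual infeasible for the new data.

**Definition 1.2.** Let $p=b-A\tilde x$ and $d=c-A^T\tilde\pi-\tilde s$. A triple $(x,\pi,s)$ is a *$\tau$-solution* if, for some $t\in[0,\tau]$,

$$Ax=b-tp,\qquad A^T\pi+s=c-td,\qquad \sum_j|x_js_j|\le\tau R,$$

$$x_j>0,\ \ s_j\ge-\tau R/\tilde x_j\ \ (j\in B),\qquad s_j>0,\ \ x_j\ge-\tau R/\tilde s_j\ \ (j\in N).$$

The main result, Theorem 4.1, is that tables computed from the old program alone allow a $\tau$-solution of any $k$-modification to be found, with high probability, in

$$\tilde O\big(k^{5/2}\log(1/\tau)\big)$$

operations. For small $k$ this is far less than the time needed to write down $x$. The solution is therefore returned as a short linear combination of stored vectors. The dependence on $\tau$ is logarithmic, so a generous overestimate of $R$ costs little.

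The bound rests on three facts. The first is that the step length can be made independent of $n$. The reduction of $\varepsilon$ allowed by Theorem 2.1 of [10] is governed by the norm of the vector with components $1-h_js_j$. We take the shifts from the old solution, on both the primal and the dual side, and bound the corresponding norm by $O(\sqrt k)$.

The second is that most variables need never be examined. We replace the centering equation of the shifted barrier by its tangent wherever a variable retains at least half of its old value. The Newton equation for such a variable does not involve the current iterate. Each iterate thus solves a linear system that differs in $O(k)$ places from a system known in advance.

The third is that the exceptional variables can be found without a ratio test. They are large components of a vector of Euclidean norm $O(\sqrt k)$, and can be located by searching a tree of stored random projections.

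Earlier analyses of interior-point warm starts, such as [10], Yildirim and Wright [21] and Skajaa et al. [17], bound the number of iterations of a method that works in the full dimension. For general dense programs the best bound is $n^{\omega+o(1)}$ operations per bit, where $\omega$ is the matrix multiplication exponent; see Cohen et al. [7] and Jiang et al. [13]. The method of [13] spends $\tilde O(n^2)$ operations per stage even after its matrix inverse has been formed. A simplex pivot scans a row and a column of the tableau. The sublinear method of Grigoriadis and Khachiyan [12] has cost nearly linear in $n$ and polynomial in the inverse accuracy. Rebeschini and Tatikonda [16] obtain local reoptimization for strongly convex network problems from decay of correlations in the graph. I know of no earlier bound for general matrices that uses polynomial preprocessing and is polylogarithmic in both the dimension and the inverse accuracy.

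Several tools are borrowed. The centering curve is that of the quadratic-logarithmic penalty of Ben-Tal and Zibulevsky [3]. The artificial pair of Section 2 follows Kojima et al. [14]. Answering queries from a stored inverse by the Woodbury formula is standard; see [5]. Batched inverse updates go back to Vaidya [18]. Searches by random projection and dyadic update schedules are used in fast interior-point methods [4, 9, 15]. The new element is a path-following method in which no step of a reoptimization touches all of the variables.

Section 2 proves an improvement theorem for the modified barrier, and Section 3 turns it into a path-following algorithm. Section 4 implements the algorithm and proves the main result. Section 5 gives a conditional lower bound that explains the Euclidean norm in (1.1). The Appendix proves two lemmas adapted from the literature.

**Notation.** The matrices $A$ and $\tilde A$ are $m\times n$ of rank $m$, and $n\ge2$. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients and scalar functions of vectors are taken componentwise. An *operation* is an exact real arithmetic operation, a comparison, a memory access or the drawing of a random bit. No claim about bit complexity is made. From here on, $\omega\in(2,5/2]$ is any number such that matrices of order $n$ can be multiplied and inverted in $O(n^\omega)$ operations [6, 8]. Given an accuracy $\tau\in(0,1/2]$ and a failure probability $\rho\in(0,1/2]$, we put $\Lambda=\log_2(1/\tau)$. The symbol $\tilde O$ hides a fixed power of $\ln(nk\Lambda/\rho)$.

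## 2. An Improvement Theorem for a Partly Linear Shifted Barrier

Throughout Sections 2–4, $(A,b,c)$ is a $k$-modification and $(x^*,\pi^*,s^*)$ is as in Definition 1.1. We use the variables

$$u_j=x_j/\tilde x_j,\ \ v_j=\tilde x_js_j\quad(j\in B),\qquad u_j=s_j/\tilde s_j,\ \ v_j=\tilde s_jx_j\quad(j\in N). \tag{2.1}$$

We add one artificial pair $(u_0,v_0)$, so that $u,v\in\mathbb R^{n+1}$, and impose

$$Ax+u_0p=b, \tag{2.2a}$$

$$A^T\pi+s+u_0d=c, \tag{2.2b}$$

$$v_0=2R+d^T(x-\tilde x)-p^T(\pi-\tilde\pi). \tag{2.2c}$$

We say that $(u,v)$ satisfies (2.2) if it does so together with some $\pi$. The old solution gives one such point, namely $u=e$, $v=(2R,0,\dots,0)$. The new optimal solution, with $u_0^*=0$, gives another, which we call $(u^*,v^*)$.

**Lemma 2.1.** *Any two points satisfying (2.2) obey $(u-u')^T(v-v')=0$. Moreover,*

$$u^*\ge0,\quad v^*\ge0,\quad u^*v^*=0,\quad v_0^*\ge R,\quad \|e-u^*\|^2\le 2k .$$

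*Proof.* Write $\Delta$ for the difference between the two points. By (2.2),

$$\Delta x^T\Delta s=\Delta u_0\,(p^T\Delta\pi-d^T\Delta x)=-\Delta u_0\,\Delta v_0 .$$

Since $\Delta u_j\Delta v_j=\Delta x_j\Delta s_j$ for $j\ge1$, the first assertion follows. Applied to the old and new solutions, it gives $e^Tv^*=2R$. By (1.2), $\sum_{j\ge1}v_j^*\le R$, so $v_0^*\ge R$. Finally, (1.1) gives $\|e-u^*\|^2\le k+1$. ∎

To motivate the centering equation, take $j\in N$ and $h_j=1/\tilde s_j$. The shifted-barrier condition $(x_j+\varepsilon h_j)s_j=\varepsilon$ then reads $v_j=\varepsilon(1/u_j-1)$. We replace $1/y-1$ by

$$\varphi(y)=\begin{cases}1-y,& y\ge 1/2,\\[2pt] 1/(4y),&0<y\le1/2,\end{cases}$$

and aim for $v=\varepsilon\varphi(u)$. Define

$$\sigma(y)=\min\{1,2y\},\qquad g(y)=\min\{1-y,\ 1/2\}.$$

On $y>0$ the function $\varphi$ is continuously differentiable, with $\varphi'=-1/\sigma^2$ and $\sigma\varphi=g$. Call the index $j$ *low* at $u$ if $u_j<1/2$.

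We say that $(u,v)$ is an *approximate center* for $\varepsilon>0$ if it satisfies (2.2), $u>0$, and

$$\|r\|\le\frac1{50},\qquad\text{where } r=g(u)-w,\quad w=\sigma(u)\,v/\varepsilon . \tag{2.3}$$

**Proposition 2.1 (Properties of an approximate center).** *Let $(u,v)$ be an approximate center for $\varepsilon$, and put $z=v/\varepsilon$. Then*

*(i) $\|w\|\le2\sqrt k$, $\ \|g(u)\|\le2\sqrt k$ and $\|u-e\|\le4\sqrt k$;*

*(ii) at most $16k$ indices are low, and at most $64k$ have $u_j<3/4$;*

*(iii) $z\ge w$, and $\ u^Tv^*/\varepsilon+(u^*)^T(z-w)\le k$.*

*Proof.* Put $\delta=e-u^*$ and $g=g(u)$. If $j$ is not low, then $z_j=w_j$ and $u_j-u_j^*=\delta_j-g_j$. If $j$ is low, then $g_j=1/2$ and $w_j\ge 12/25$, so $z_j\ge w_j$; also $u_jz_j=w_j/2$. In both cases

$$(u_j-u_j^*)z_j=w_j(\delta_j-g_j)-u_j^*(z_j-w_j).$$

By Lemma 2.1 the left sides sum to $u^Tv^*/\varepsilon$. Since $g=w+r$,

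$$u^Tv^*/\varepsilon+(u^*)^T(z-w)=w^T(\delta-r)-\|w\|^2 . \tag{2.4}$$

The left side of (2.4) is nonnegative. Hence $\|w\|\le\|\delta-r\|\le\sqrt{2k}+1/50$, and $\|g\|\le\sqrt{2k}+1/25\le2\sqrt k$. As $|1-u_j|\le2|g_j|$, this proves (i).

A low index has $g_j=1/2$, and $u_j<3/4$ implies $g_j>1/4$. This proves (ii). The right side of (2.4) is at most $\|\delta-r\|^2/4\le k$, which proves (iii). ∎

**Corollary 2.1.** *An approximate center for $\varepsilon\le\tau R/(6kn)$ yields a $\tau$-solution.*

*Proof.* Take $t=u_0$. By (iii) and $v_0^*\ge R$, we have $t\le k\varepsilon/R\le\tau$. Next, $v_j\ge\varepsilon w_j\ge-2\sqrt k\,\varepsilon\ge-\tau R$. Finally, $u_j/\sigma(u_j)=1-g(u_j)\le3\sqrt k$, so $|x_js_j|=|u_jv_j|\le6k\varepsilon$ for $j\ge1$. ∎

We say that $(x^*,s^*)$ has *margin* $\gamma\in(0,1]$ if each $j\ge1$ satisfies $u_j^*\ge\gamma$ or $v_j^*\ge\gamma R$. The solution is then strictly complementary. The indices $j\ge 1$ with $u_j^*=0$ are exactly those on which the old and new optimal partitions differ.

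**Corollary 2.2.** *Suppose that $(x^*,s^*)$ has margin $\gamma$, and that $\tau\le\gamma^2/(2k)$ in Corollary 2.1. Then the two optimal partitions differ exactly on $\{j\ge1:u_j<\gamma/(7k)\}$.*

*Proof.* If $v_j^*\ge\gamma R$, then (iii) gives $u_j\le k\varepsilon/(\gamma R)\le\gamma/(12k)$. If $u_j^*\ge\gamma$ and $j$ is low, then (iii) gives

$$\frac{12}{25}\Big(\frac1{2u_j}-1\Big)\le z_j-w_j\le \frac k\gamma ,$$

and so $u_j\ge\gamma/(7k)$. An index that is not low satisfies this last bound trivially. ∎

We now show that one Newton step restores centrality after $\varepsilon$ is reduced. For use in Section 4, the step may have a slightly wrong scaling $\bar\sigma$ and a small error $\xi$.

**Theorem 2.1 (Improvement Theorem).** *Let $(u,v)$ be an approximate center for $\varepsilon$, and let*

$$\varepsilon'=\alpha\varepsilon,\qquad \alpha=\Big(1+\frac1{100\sqrt k}\Big)^{-1}.$$

*Let $\bar\sigma>0$ and $\xi$ be vectors with*

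$$|\ln\bar\sigma_j-\ln\sigma(u_j)|\le1/20\ \text{ for all } j, \tag{2.5}$$

$$\|\bar\sigma\xi\|\le1/1000 . \tag{2.6}$$

*Suppose that $(u',v')$ satisfies (2.2) and*

$$v'/\varepsilon'+(u'-u)/\bar\sigma^2=\varphi(u)+\xi . \tag{2.7}$$

*Then $(u',v')$ is an approximate center for $\varepsilon'$, and*

$$\|u'-u\|\le1/22,\qquad\|\ln\sigma(u')-\ln\sigma(u)\|\le1/10 . \tag{2.8}$$

The proof uses two lemmas. Write $\sigma=\sigma(u)$ and $q=(u'-u)/\sigma$.

**Lemma 2.2.** $\|q\|\le1/22$.

*Proof.* Let $\hat r=g(u)-\sigma v/\varepsilon'=r-w/(100\sqrt k)$. Proposition 2.1(i) gives $\|\hat r\|\le1/25$. Subtracting $v/\varepsilon'$ from both sides of (2.7) gives

$$(v'-v)/\varepsilon'+(u'-u)/\bar\sigma^2=\hat r/\sigma+\xi .$$

Take the inner product with $u'-u$. The first term vanishes by Lemma 2.1, and the Cauchy–Schwarz inequality gives

$$\|(u'-u)/\bar\sigma\|\le \exp(1/20)/25+1/1000<0.0431 .$$

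Thus $\|q\|<0.0431\exp(1/20)<1/22$. ∎

**Lemma 2.3.** *Every $y$ between $u_j$ and $u_j'$ is positive and satisfies $|\sigma(y)/\sigma_j-1|\le2|q_j|\le1/11$.*

*Proof.* The function $\sigma(\cdot)$ has Lipschitz constant $2$ on the real line, which gives the inequality. In particular $\sigma(y)>0$, so $y>0$. ∎

*Proof of Theorem 2.1.* Lemma 2.3 gives $u'>0$ and $|\ln\sigma(u_j')-\ln\sigma_j|\le\frac{11}{5}|q_j|$. Together with Lemma 2.2 and $\sigma\le e$, this proves (2.8).

By (2.7) and the mean value theorem, there is $y$ between $u_j$ and $u_j'$ with

$$\varphi(u_j')-v_j'/\varepsilon'=(u_j'-u_j)\Big(\frac1{\bar\sigma_j^2}-\frac1{\sigma(y)^2}\Big)-\xi_j .$$

Multiplying by $\sigma(u_j')$ gives the new residual $r_j'$. We have

$$|\sigma_j^2/\bar\sigma_j^2-1|\le0.106,\qquad |\sigma_j^2/\sigma(y)^2-1|\le0.21,\qquad \sigma(u_j')\le\tfrac{12}{11}\sigma_j .$$

Also $\|\sigma\xi\|\le0.00106$. Therefore

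$$\|r'\|\le\frac{12}{11}\Big(\frac{0.316}{22}+0.00106\Big)<\frac1{50}.\qquad ∎$$

## 3. A Path-Following Algorithm

Repeated use of Theorem 2.1 gives the following method.

**Algorithm Local Barrier**

0. Set $u=e$, $v=(2R,0,\dots,0)$, $\pi=\tilde\pi$ and $\varepsilon=100R$.
1. If $\varepsilon\le\tau R/(6kn)$, stop.
2. Set $\varepsilon'=\alpha\varepsilon$, and choose $\bar\sigma$ satisfying (2.5).
3. Find $(u',v',\pi')$ satisfying (2.2) and (2.7), for some $\xi$ satisfying (2.6).
4. Replace $(u,v,\pi,\varepsilon)$ by $(u',v',\pi',\varepsilon')$, list the low indices, and return to Step 1.

**Proposition 3.1.** *Every iterate is an approximate center. The algorithm stops with a $\tau$-solution after at most*

$$T=\big\lceil101\sqrt k\,\ln(600kn/\tau)\big\rceil$$

*iterations.*

*Proof.* At Step 0 the residual is $r=(-1/50,0,\dots,0)$, so the initial point is an approximate center. Theorem 2.1 preserves this property. The iteration bound follows from $\ln(1/\alpha)\ge1/(101\sqrt k)$, and Corollary 2.1 applies at termination. ∎

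Executed literally, each iteration would solve a dense system of order $O(n)$. The next section shows that Step 3 always has a solution, and that Steps 2–4 can be carried out without writing down any vector of length $n$.

## 4. Efficient Execution of the Steps from Stored Tables

**Theorem 4.1 (Reoptimization Theorem).** *Let the old program, a strictly complementary optimal solution of it, and the parameters $k,R,\tau,\rho$ be given. In $\tilde O(n^\omega\Lambda)$ operations one can build random tables with $\tilde O(n^2\Lambda)$ entries that have the following property.*

*For each $k$-modification, given as a list of changed entries, with probability at least $1-\rho$ Algorithm Local Barrier is executed correctly in*

$$\tilde O(k^{5/2}\Lambda)$$

*operations. It returns a representation of a $\tau$-solution from which any component of $x$, $\pi$ or $s$ can be computed in $\tilde O(k)$ operations.*

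*If, in addition, the solution in Definition 1.1 has a known margin $\gamma$ and $\tau\le\gamma^2/(2k)$, the algorithm returns the exact list of changes in the optimal partition.*

The proof is assembled from five lemmas.

### The stored systems

Collect the unknowns of Step 3 in the vector $\zeta=(u'-e,\ v',\ \pi'-\tilde\pi)$, which has length $O(n)$. By (2.1), each component of $x'-\tilde x$ and of $s'-\tilde s$ is a fixed multiple of one component of $\zeta$. With $\xi=0$, equations (2.2) and (2.7) become

$$A(x'-\tilde x)+(u_0'-1)p=0, \tag{4.1a}$$

$$A^T(\pi'-\tilde\pi)+(s'-\tilde s)+(u_0'-1)d=0, \tag{4.1b}$$

$$v_0'-d^T(x'-\tilde x)+p^T(\pi'-\tilde\pi)=2R, \tag{4.1c}$$

$$v'/\varepsilon'+(u'-e)/\bar\sigma^2=f,\qquad\text{where } f=\varphi(u)+(u-e)/\bar\sigma^2 . \tag{4.1d}$$

The choice of $\varphi$ was made for the following reason:

$$\text{if } j \text{ is not low and } \bar\sigma_j=1,\text{ then } f_j=0. \tag{4.2}$$

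Let $M(\varepsilon')$ be the square coefficient matrix of (4.1) when $A=\tilde A$, $p=0$, $d=0$ and $\bar\sigma=e$. It does not depend on the modification. The actual system is

$$(M(\varepsilon')+E)\,\zeta=F,$$

where $F$ is the right side of (4.1) and $E$ does not depend on $\varepsilon'$.

The vectors $p=(b-\tilde b)-(A-\tilde A)\tilde x$ and $d=(c-\tilde c)-(A-\tilde A)^T\tilde\pi$ have at most $k$ nonzeros each, and can be computed in $\tilde O(k)$ operations. Thus $E$ has at most $6k$ nonzeros arising from the data, and one more for each $j$ with $\bar\sigma_j\ne1$.

Both $M(\varepsilon)$ and $M(\varepsilon)+E$ are nonsingular for all $\varepsilon>0$ and $\bar\sigma>0$. Indeed, a null vector has $\Delta u^T\Delta v=0$ by the computation in Lemma 2.1, and it has $\Delta v=-\varepsilon\Delta u/\bar\sigma^2$. Hence $\Delta u=\Delta v=0$, and full row rank gives $\Delta\pi=0$.

For each iteration, let $\bar\varepsilon$ be the number of the form $100R\cdot2^{-l}$, with $l$ an integer, such that $\bar\varepsilon\le\varepsilon'<2\bar\varepsilon$. The iterations sharing one value of $\bar\varepsilon$ form a *stage*. There are $O(\ln(kn/\tau))$ stages, each with at most $72\sqrt k$ iterations.

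Let $D$ be the matrix that copies the $v$-part of $\zeta$ into the rows (4.1d) and puts zeros elsewhere. Then

$$M(\varepsilon')=M(\bar\varepsilon)+\mu D,\qquad \mu=1/\varepsilon'-1/\bar\varepsilon,\qquad|\mu|\,\bar\varepsilon\le1/2 .$$

Put $J=\lceil\log_2(7500\sqrt k)\rceil$. For each stage we store

$$W=M(\bar\varepsilon)^{-1},\qquad V_l=(WD)^lW\ \ (0\le l<J),\qquad V=[V_0,\dots,V_{J-1}]. \tag{4.3}$$

Each iterate produced in the stage will be represented as $\zeta=Vy$, where $y$ has $O(kJ)$ nonzeros. One component of the iterate can then be evaluated in $O(kJ)$ operations.

### Choosing the scaling

Let $u^0,u^1,\dots$ be the points at which the iterations of a given stage begin.

**Lemma 4.1.** *At most $236k$ indices are low at one or more of $u^0,u^1,\dots$.*

*Proof.* At most $64k$ indices have $u_j^0<3/4$. Any other index that becomes low has $\sum_i|u_j^{i+1}-u_j^i|\ge1/4$. By (2.8), the vector $\sum_i|u^{i+1}-u^i|$ has norm at most $72\sqrt k/22$. There are therefore at most $16(72/22)^2k<172k$ such indices. ∎

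Choose $H=\lceil\log_2(72\sqrt k)\rceil$. For $i\ge1$, let $2^{\nu(i)}$ be the largest power of two dividing $i$.

**Lemma 4.2 (Infrequent changes of scaling).** *Given the low indices and their values at each $u^i$, Step 2 can be performed in $\tilde O(k)$ operations per iteration so that*

*(i) $\bar\sigma_j\ne1$ only if $j$ has been low during the stage;*

*(ii) at iteration $i\ge1$ of the stage, $O(H^24^{\nu(i)})$ components of $\bar\sigma$ change.*

The Appendix gives the proof. By Lemmas 4.1 and 4.2 and by (4.2), $E$ and $F$ have $O(k)$ nonzeros throughout the stage. Forming them requires only $O(k)$ components of $u$.

### Solving the Newton equations

Let $S$ be the set of rows of $E$ that have been nonzero so far in the stage, so that $|S|=O(k)$. Let $P$ consist of the columns of the identity indexed by $S$. Put

$$E_S=P^TE,\qquad C=I+E_SWP .$$

Since $E=PE_S$, we have $\det(M(\bar\varepsilon)+E)=\det M(\bar\varepsilon)\det C$. Thus $C$ is nonsingular, and the Woodbury formula gives

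$$(M(\bar\varepsilon)+E)^{-1}=W-WPC^{-1}E_SW. \tag{4.4}$$

**Lemma 4.3.** *The matrix $C^{-1}$ can be maintained explicitly in $\tilde O(k^{5/2})$ operations per stage.*

*Proof.* Pad $C$ with an identity block to a fixed order $\Theta(k)$. Since $E_S$ has $O(k)$ nonzeros and $W$ is stored, the initial $C$ is formed in $O(k^2)$ operations. It is inverted in $O(k^{5/2})$ operations.

A change in one $\bar\sigma_j$ alters one row of $C$. If it enlarges $S$, it also alters one column. The new row and column cost $O(k)$ operations to compute.

Thus $a\ge1$ simultaneous changes form an explicitly factored update of rank at most $2a$, and $a=O(k)$. Apply the Woodbury formula to $C$, dividing the matrix products into blocks of order $a$. The cost is $O((k/a)^2a^{5/2})=O(k^2\sqrt a)$.

By Lemma 4.2, iteration $i$ therefore costs $O(k^2H2^{\nu(i)})$. The sum of $2^{\nu(i)}$ over the stage is at most $72H\sqrt k$. ∎

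Formula (4.4) refers to $\bar\varepsilon$ rather than $\varepsilon'$. The difference $\mu D$ has rank $n+1$, so it cannot be treated as a small update. The stored powers in (4.3) are used to correct for it.

**Lemma 4.4.** *Given $E$, $F$ and $C^{-1}$, Step 3 can be performed in $\tilde O(k^2)$ operations. The result has the form $Vy$, where $y$ has $O(kJ)$ nonzeros.*

*Proof.* Put $\zeta^{(0)}=0$ and

$$\zeta^{(i+1)}=(M(\bar\varepsilon)+E)^{-1}\big(F-\mu D\zeta^{(i)}\big),\qquad 0\le i<J. \tag{4.5}$$

We return $\zeta^{(J)}$.

We first bound the cost. Suppose that $\zeta^{(i)}=\sum_{l<i}V_ly_l$, with each $y_l$ supported on the union of $S$ and the support of $F$. Then

$$\psi:=W\big(F-\mu D\zeta^{(i)}\big)=V_0F-\mu\sum_{l<i}V_{l+1}y_l .$$

The product $E_S\psi$ needs $O(k)$ components of $\psi$, each costing $O(kJ)$ operations. By (4.4),

$$\zeta^{(i+1)}=\psi-V_0PC^{-1}E_S\psi ,$$

which again has the supposed form. All $J$ rounds together cost $O(k^2J^2)$ operations.

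We next bound the error. Let $\hat\zeta$, with parts $\hat u-e$ and $\hat v$, be the exact solution of (4.1). Theorem 2.1 with $\xi=0$ shows that it is an approximate center for $\varepsilon'$. Let

$$\theta_i=\|\bar\sigma(v^{(i)}-\hat v)\|/\bar\varepsilon .$$

By (2.5), (2.8), Proposition 2.1(i) and $\varepsilon'<2\bar\varepsilon$,

$$\theta_0\le2\exp(3/20)\cdot2\sqrt k\le5\sqrt k .$$

Both $\zeta^{(i+1)}$ and $\hat\zeta$ satisfy (4.1a)–(4.1c) exactly, and

$$\bar\sigma\,(v^{(i+1)}-\hat v)/\bar\varepsilon+(u^{(i+1)}-\hat u)/\bar\sigma=-\mu\,\bar\sigma\,(v^{(i)}-\hat v).$$

The two terms on the left are orthogonal by Lemma 2.1. Hence $\theta_{i+1}\le\theta_i/2$.

The returned point satisfies (2.2), and it satisfies (2.7) with $\xi=\mu(v^{(J)}-v^{(J-1)})$. Finally,

$$\|\bar\sigma\xi\|\le(\theta_J+\theta_{J-1})/2\le7.5\sqrt k\,2^{-J}\le1/1000.\qquad ∎$$

### Finding the low indices

Let $U$ consist of the rows of $V$ that give $u-e$. Step 4 asks for the components of $Uy$ that are below $-1/2$.

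**Lemma 4.5 (Search).** *Let $\ell$ be a positive integer. From $U$ one can build a random table in $O(n^2J\ell)$ operations and space, with the following property. For any fixed $y$, with probability at least $1-4(n+1)\exp(-\ell/24)$, a search of the table returns exactly the indices with $(Uy)_j<-1/2$, together with their values. On the same event, if $y$ has $O(kJ)$ nonzeros and $\|Uy\|^2\le16k$, the search takes $O(k^2J\ell\ln n)$ operations.*

This lemma is also proved in the Appendix.

*Proof of Theorem 4.1.* For each stage, store the matrices (4.3) and the table of Lemma 4.5, with

$$\ell=\lceil24\ln(4(n+1)T/\rho)\rceil .$$

This meets the stated preprocessing and storage bounds.

Consider first an ideal run, in which Steps 2 and 3 follow Lemmas 4.2–4.4 and the low indices are supplied without error. This run is determined by the modification and does not depend on the random tables. It produces at most $T$ vectors $y$, and each satisfies $\|Uy\|^2\le16k$ by Proposition 2.1(i).

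With probability at least $1-\rho$, the event of Lemma 4.5 holds for all of these vectors. By induction on the iterations, the actual run then coincides with the ideal run.

In each iteration, evaluating the required components of $u$, choosing $\bar\sigma$, solving the Newton equations and searching take $\tilde O(k^2)$ operations. Sparse vectors are kept in balanced search trees, which adds only logarithmic factors. Together with Lemma 4.3, a stage costs $\tilde O(k^{5/2})$ operations, and there are $\tilde O(\Lambda)$ stages.

By Proposition 3.1 the last iterate gives a $\tau$-solution. Its components are read from $Vy$ and (2.1). The indices described in Corollary 2.2 are low, so they appear, with their values, in the last list produced at Step 4. ∎

The ideal run is deterministic. Consequently, $Q$ successive $k$-modifications of the old program are all solved with probability at least $1-Q\rho$, even if each is chosen after seeing the earlier answers.

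**Corollary 4.1 (Deterministic version).** *With $\tilde O(n^3\Lambda)$ preprocessing and storage, the conclusions of Theorem 4.1 hold deterministically, with $\tilde O(k^{7/2}\Lambda)$ operations per modification.*

*Proof.* In the search tree of the Appendix, store the Gram matrix $U_I^TU_I$ at each node $I$. The matrix at a parent is the sum of those at its children. The exact value $\|U_Iy\|^2$ then costs $\tilde O(k^2)$ operations, and each search examines $\tilde O(k)$ nodes. ∎

The model also covers the addition of sparse constraints and variables. One includes spare rows $x_j=1$ and spare zero columns of cost $1$ in the old program. A sparse cut, a branching bound or a new sparse column is then a change of a few entries, and Theorem 4.1 applies whenever Definition 1.1 holds for the enlarged program.

## 5. Analysis of a Weaker Measure of Closeness

One might hope to replace (1.1) by the assumption that few variables enter or leave the basis, while each of the others changes by a small percentage. We show that polynomial preprocessing is then unlikely to give a truly sublinear bound.

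Fix a rational $\vartheta\in(0,1/2]$. Call a change of at most $k$ entries of $b$ a *one-exchange modification* if all of the following hold:

- The old and new programs have unique nondegenerate optimal bases, and these differ by at most one exchange.
- Every primal variable or dual slack that is positive in both solutions changes by a relative amount of at most $\vartheta$.
- Condition (1.2) holds with $R=2$, and the new solution has margin $1/2$.

The Orthogonal Vectors problem asks whether two lists of $Q$ vectors in $\{0,1\}^L$ contain an orthogonal pair, one vector from each list. The *Orthogonal Vectors hypothesis* for a machine model says that no single $\eta>0$ admits bounded-error algorithms using $O(Q^{2-\eta})$ operations for $L=\lceil C_0\log_2Q\rceil$ and every constant $C_0$. On the word RAM it follows from the randomized Strong Exponential Time Hypothesis [20].

**Theorem 5.1.** *Let $a\ge2$ and $\eta\in(0,1]$ be constants. Suppose that a data structure uses $O(n^a)$ preprocessing operations and, for every one-exchange modification, lists the changes in the optimal basis in $O(k^an^{1-\eta})$ operations with probability at least $2/3$. Then the Orthogonal Vectors hypothesis is false in the same machine model.*

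The proof uses a Chebyshev embedding, as in [2], and the standard device of splitting one list into small groups, as in [19].

*Proof.* Let $L=\lceil C_0\log_2Q\rceil$ and $r=\lceil\sqrt{2L/\vartheta}\,\rceil$. With $T_r$ the Chebyshev polynomial of degree $r$, put

$$\Phi(t)=T_r\Big(\frac{L+1-t}{L}\Big)\Big/\,T_r\Big(1+\frac1L\Big).$$

Since $T_r(1+1/L)\ge1+r^2/L$, we have $\Phi(0)=1$ and $|\Phi(t)|\le\vartheta/2$ for $1\le t\le L$.

Let $z^i$ belong to the first list. Multilinear expansion gives, for every $z\in\{0,1\}^L$,

$$\Phi\big((z^i)^Tz\big)=\sum_{I\subseteq\{1,\dots,L\},\ |I|\le r}\Gamma_{iI}\,\chi_I,\qquad\chi_I=\prod_{l\in I}z_l .$$

The number $k$ of terms is at most $(L+1)^r=Q^{o(1)}$. The coefficients for each $i$ can be computed in $Q^{o(1)}$ operations.

For a subset $\mathcal G$ of the first list, consider the following program in nonnegative variables $y_I,x_i,x_i'$:

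$$\begin{aligned}
\text{minimize}\quad&\sum_{i\in\mathcal G}x_i'\\
\text{s.t.}\quad&y_I=1+\vartheta\chi_I&&(|I|\le r),\\
&x_i-x_i'+\frac2\vartheta\sum_I\Gamma_{iI}(y_I-1)=1&&(i\in\mathcal G).
\end{aligned}$$

Its matrix has full row rank. In the old program every $\chi_I$ is replaced by zero. Its optimal solution is $y=e$, $x=e$, $x'=0$, and each $x_i'$ has dual slack $1$.

A vector $z$ from the second list changes at most $k$ right-hand sides. It forces

$$x_i-x_i'=1-2\Phi\big((z^i)^Tz\big).$$

If $z^i$ is not orthogonal to $z$, then $x_i$ remains basic and within $\vartheta$ of $1$, and the dual slack of $x_i'$ remains $1$. If they are orthogonal, then $x_i'$ enters the basis with value $1$, and $x_i$ leaves with dual slack $1$. Hence, when $\mathcal G$ contains at most one vector orthogonal to $z$, the change is a one-exchange modification, and the exchange identifies that vector.

Split the first list into $O(Q^{1-1/a})$ groups of size at most $\lceil Q^{1/a}\rceil$. For each group and each $l=1,\dots,\lceil\log_2Q\rceil+1$, form a subset $\mathcal G$ by retaining each vector independently with probability $2^{-l}$. Preprocess the program of each subset. Submit every $z$ to every structure, stopping any call that exceeds its operation bound. Check each reported pair directly, so that no false pair is accepted.

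Suppose some group contains $j\ge1$ vectors orthogonal to some $z$. One sampling probability lies in $(1/(4j),1/(2j)]$. With probability at least $1/8$, that sample retains exactly one of the $j$ vectors. An orthogonal pair is therefore found with probability at least $1/12$, and a constant number of repetitions gives bounded error.

Preprocessing costs $Q^{2-1/a+o(1)}$ operations in total. The calls cost

$$Q\cdot Q^{1-1/a}\cdot Q^{(1-\eta)/a+o(1)}=Q^{2-\eta/a+o(1)}.$$

The saving $\eta/a$ does not depend on $C_0$, which contradicts the hypothesis. ∎

In these programs the left side of (1.1) can be of order $\vartheta^2n$, so there is no conflict with Theorem 4.1. Whether the exponent $5/2$ in that theorem can be lowered to $\omega$ is left open.

## Appendix

The two arguments below adapt known techniques; see [15] for the first and [4, 9] for the second. They are included in the sparse form needed here.

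**Proof of Lemma 4.2.** Put $\lambda^i=\ln\sigma(u^i)$. This vector is supported on the at most $16k$ low indices, and (2.8) gives $\|\lambda^{i+1}-\lambda^i\|\le1/10$.

At $i=0$, set $\bar\sigma=\sigma(u^0)$. At $i\ge1$, reset $\bar\sigma_j$ to $\sigma(u_j^i)$ whenever

$$\big|\lambda_j^i-\lambda_j^{i-2^l}\big|\ge\frac1{40H}\quad\text{for some } 0\le l\le\nu(i).$$

Each test compares a ratio of two values of $\sigma$ with a fixed constant. By sparsity, all tests at one iteration take $\tilde O(k)$ operations. Property (i) is immediate.

Since $\|\lambda^i-\lambda^{i-2^l}\|\le2^l/10$, at most $16H^24^l$ indices pass the test for a given $l$. Summing over $l\le\nu(i)$ proves (ii).

It remains to verify (2.5). Let $i_0\le i$ be the last time that $\bar\sigma_j$ was set. The interval $[i_0,i]$ is a union of at most $2H$ intervals of the form $[t2^l,(t+1)2^l]$, with $t$ an integer, whose interiors are disjoint. No reset of $\bar\sigma_j$ took place at their right endpoints. Hence $\lambda_j$ changes by less than $1/(40H)$ across each of them, and $|\lambda_j^i-\lambda_j^{i_0}|\le1/20$. ∎

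**Proof of Lemma 4.5.** Let $G$ be an $\ell\times(n+1)$ matrix of independent uniform signs. We use the following bound of Achlioptas [1]: for any fixed vector $z$,

$$\tfrac12\|z\|^2\le\|Gz\|^2/\ell\le\tfrac32\|z\|^2 \tag{A.1}$$

with probability at least $1-2\exp(-\ell/24)$.

Build a balanced binary tree with leaves $0,\dots,n$, and identify each node with its set $I$ of leaves. At node $I$ store $G_IU_I$, where $G_I$ consists of the columns of $G$ in $I$ and $U_I$ consists of the rows of $U$ in $I$. Each such matrix has $O(\ell nJ)$ entries. The matrix at a parent is the sum of those at its children, so the whole table costs $O(n^2J\ell)$.

Given $y$, start at the root and *accept* a node if $\|G_IU_Iy\|^2/\ell\ge1/8$. Examine the children of every accepted node. At an accepted leaf $j$, evaluate $(Uy)_j$ exactly, and report $j$ if this value is below $-1/2$.

There are fewer than $2(n+1)$ nodes. With the stated probability, (A.1) therefore holds for the restriction of $Uy$ to every node. On this event, each node containing an index with $(Uy)_j<-1/2$ is accepted, so the output is exact.

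On the same event, every accepted node has $\|U_Iy\|^2\ge1/12$. If $\|Uy\|^2\le16k$, at most $192k$ nodes are accepted at each depth. Thus $O(k\ln n)$ nodes are examined, at a cost of $O(kJ\ell)$ operations each. ∎
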